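\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tK}{\widetilde K}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Learning Conditional Independence Structure for\\ Arbitrarily Mixed Vector Processes from a Few Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graphical model selection for a nonstationary Gaussian vector process that is seen only through an unknown injective, possibly nonlinear, map. The samples are independent, and their covariance passes through several regimes that share one conditional independence graph. We show that, for generic parameters, the number of regimes needed to identify a sparse graph does not depend on the process dimension. For the class of all graphs of maximum degree $s\ge3$ it is exactly $2s+1$. For a class that includes typical sparse random graphs it is exactly three. The graph is therefore determined even when the process itself cannot be recovered. For linear mixing, we give a selection method that uses $O(s^2)$ regimes and bound its running time and sample size by polynomials in the dimension.
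\end{abstract}

\section{Introduction}

Let $x[1],\dots,x[N]\in\R^d$ be independent zero-mean Gaussian vectors whose covariance changes over time, while their conditional independence graph (CIG) $\G=(\mathcal V,\E)$ stays the same. Tran Quang and Jung \cite{TJ} gave a graphical model selection (GMS) method for such a process; see also \cite{TAJ}. In that work the components are observed directly, and the changing covariance is an obstacle. In EEG, one of the motivating applications, the components are not observed. The sensors record
\begin{equation}\label{eq:obs}
y[n]=g(x[n]),\qquad n=1,\dots,N,
\end{equation}
for an unknown mixing map $g$. If the covariance is constant, nothing of $\G$ survives, because a whitening matrix can be absorbed into $g$. We ask how much nonstationarity brings the graph back.

For an empty graph and linear $g$, this is the classical separation of nonstationary sources by joint diagonalization \cite{PC}; a recent extension to dependent sources is \cite{Xu}. For nonlinear $g$, the closest result is due to Zhang, Xie, Ng and Zheng \cite{Zhang}, and is developed further in \cite{Ng}. They identify $\G$ as the sparsest graph that explains $2d+|\E|+1$ sufficiently different distributions. Their sources need not be Gaussian. For Gaussian sources, Buchholz et al.\ \cite{Buch} use one intervention per node. Lee, Jin and Aragam \cite{Lee} need only $O(\log d)$ interventional environments, but assume linear mixing. In these graph identification results the number of distributions grows with $d$, and the graph is found by first recovering the sources, at least in part. Constant numbers of environments are known to identify causal graphs among \emph{observed} variables \cite{Mon}.

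\paragraph*{Contributions:}
We determine how many covariance regimes identify $\G$ when $g$ is an arbitrary injective measurable map. The answer is $2s+1$ for the class of graphs of degree at most $s$, where $s\ge3$ (Theorem~\ref{thm:degree}). It is three for graphs that branch enough, whatever their degree (Theorem~\ref{thm:three}). Both numbers are optimal, and no interventions are assumed. With so few regimes the sources are not identifiable. Our proofs instead read the graph from one polynomial that no mixing can change. For linear $g$, we also give a GMS method that recovers the graph and the sources by linear algebra, with a finite-sample guarantee (Theorem~\ref{thm:alg}). The results for nonlinear $g$ concern the distributions of the observations; we claim no sample size bound in that case.

\paragraph*{Outline:}
Section~\ref{sec:problem} sets up the model and defines identification. Section~\ref{sec:gms} contains the results and the GMS method. The longer proofs are in the appendices.

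\paragraph*{Notation:}
The neighborhood of node $i$ is $\N(i)$. We put $\N[i]=\N(i)\cup\{i\}$ and $\N[S]=\bigcup_{i\in S}\N[i]$. The space of real symmetric $d\times d$ matrices is $\cS$. Its subspace $\cS_\G$ consists of the matrices that vanish at all non-edges $ij$, $i\ne j$, and $\cS_\G^+$ is the positive definite cone in $\cS_\G$. We write $E_{ii}=e_ie_i^T$, $F_{ij}=e_ie_j^T+e_je_i^T$ and $[X,Y]=XY-YX$. The adjugate of $X$ is $\adj X$. For matrices $K_1,\dots,K_B$ we write $K(\lambda)=\sum_b\lambda_bK_b$.

\section{Problem Formulation}\label{sec:problem}

We use the block model of \cite{TAJ}, which also underlies the estimator in \cite{TJ}.

\begin{assumption}\label{as:block}
The time axis consists of $B$ known blocks, called regimes, of length $L=N/B$. The samples are independent. In regime $b$ they are zero-mean Gaussian with precision matrix $K_b\succ0$.
\end{assumption}

\subsection{Conditional Independence Graph}

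The \emph{trajectory} of the entry $ij$ is
\[
k_{ij}=k_{ji}=\big((K_1)_{ij},\dots,(K_B)_{ij}\big)^T\in\R^B .
\]
Distinct nodes $i,j$ are adjacent in the CIG exactly when $k_{ij}\neq0$. A statement holds for \emph{generic} parameters if it holds for all $(K_1,\dots,K_B)\in(\cS_\G^+)^B$ outside a set of Lebesgue measure zero.

\subsection{Unknown Mixing}

\begin{assumption}\label{as:mix}
The map $g:\R^d\to\R^p$ in \eqref{eq:obs} is injective and Borel measurable. It is the same in all regimes.
\end{assumption}

Let $P_b$ be the law of $y[n]$ in regime $b$. An \emph{explanation} is any tuple $(\tilde g,\tK_1,\dots,\tK_B)$ that satisfies Assumptions~\ref{as:block} and~\ref{as:mix} and gives the same laws $P_1,\dots,P_B$. Every invertible matrix $M$ yields the explanation
\begin{equation}\label{eq:cong}
\tK_b=M^TK_bM\quad(b=1,\dots,B),
\end{equation}
with $\tilde g(x)=g(Mx)$. Node labels are therefore lost, and dense explanations are available. As in \cite{Zhang}, we select the explanation with the fewest edges.

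We say that \emph{$B$ regimes identify $\G$} if the following holds for generic parameters and every $g$: each explanation whose CIG has at most $|\E|$ edges has a CIG isomorphic to $\G$. The competing explanation is arbitrary and need not be generic. Two regimes never identify a graph that has an edge, since $K_1$ and $K_2$ can be diagonalized by the same $M$.

There are also explanations with nonlinearly transformed sources. If $B<d$, there are nonlinear volume-preserving flows along which all the forms $x^TK_bx$ are constant. Composing $g$ with one of them changes the sources and none of the $P_b$ (cf.\ \cite{Buch}). So we cannot find the graph by first undoing $g$.

\section{GMS under Unknown Mixing}\label{sec:gms}

We first extract an invariant of the mixing. We then determine when this invariant fixes the graph, and finally give a GMS method for linear mixing.

\subsection{The Determinant Polynomial}

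\begin{lemma}\label{lem:det}
For every explanation there is $c>0$ such that
\begin{equation}\label{eq:det}
\det\tK(\lambda)=c\,\det K(\lambda)\qquad\text{for all }\lambda .
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda$ in the open probability simplex, consider the Hellinger transform $\int\prod_b(dP_b/d\mu)^{\lambda_b}\,d\mu$ \cite{Torg}. It does not depend on the dominating measure $\mu$. An injective Borel map has a Borel image and a Borel inverse. Hence the transform can be computed from the source densities, and it equals
\[
\big(\det K(\lambda)\big)^{-1/2}\prod_b(\det K_b)^{\lambda_b/2}.
\]
The same formula holds for $\tK$. On the simplex, $\det\tK(\lambda)/\det K(\lambda)$ is thus the exponential of a linear function. It is also rational, so it is constant. Both determinants are homogeneous of degree $d$, and \eqref{eq:det} follows.
\end{proof}

A polynomial can have many determinantal representations. A smooth plane curve $\det K(\lambda)=0$ with $K_1\succ0$ has $2^{(d-1)(d-2)/2}$ inequivalent definite symmetric ones \cite{PSV}. For generic matrices without a zero pattern and any $B\ge3$, the number is known to be finite \cite{BR}. We show that a fourth regime leaves only one, for every zero pattern.

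\begin{theorem}\label{thm:four}
Let $\G$ be any graph and let $B\ge4$. For generic parameters, the precision matrices of every explanation satisfy \eqref{eq:cong} for some invertible $M$.
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

Thus, from four regimes on, an arbitrary nonlinear mixing hides no more of the precision matrices than a linear one.

\subsection{The Number of Regimes}

\begin{theorem}\label{thm:degree}
Let $s\ge3$.
\begin{itemize}
\item If $B\ge2s+1$, then $B$ regimes identify every graph of maximum degree at most $s$.
\item If $B\le2s$, then $B$ regimes identify no graph that has a clique on $s+1$ nodes as a connected component.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

The obstruction in the second part is a small dense piece of the graph. Typical sparse graphs need far fewer regimes. Call a path $i,l,j$ \emph{bare} if $i$ and $j$ are non-adjacent and $l$ is their only common neighbor. Call $\G$ \emph{branching} if it is connected, $d\ge2$, and every ordered pair $i,l$ of adjacent nodes extends to at least four bare paths $i,l,j$.

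\begin{theorem}\label{thm:three}
Three regimes identify every branching graph. More precisely, for generic parameters, every explanation with at most $|\E|$ edges satisfies \eqref{eq:cong} with $M$ the product of a permutation matrix and a diagonal matrix.
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

So the magnitudes of all partial correlations are identified as well. The following graphs are branching, the random ones with probability tending to one as $d\to\infty$.
\begin{itemize}
\item Connected graphs whose girth and minimum degree are both at least five.
\item Random regular graphs of any fixed degree at least six. They are connected, and their cycles of length at most four are disjoint \cite{Worm}.
\item Erd\H{o}s--R\'enyi graphs with edge probability $q$, where $2\log d\le dq\le\sqrt d$. They are connected and have all degrees at most $3dq$. Given $\N(i)\ni l$, the number of bare paths $i,l,j$ is binomial with mean at least $(1-o(1))\,dq\,e^{-3dq^2}$, and a union bound applies.
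\end{itemize}

\subsection{The GMS method}

Now let $g(x)=Ax$, where $A$ is invertible and otherwise arbitrary. For $B$ large, a column $a_j$ of $A$ stands out because the $B$ observed precision matrices map it into a space of dimension only $|\N[j]|$. Finding such vectors is a MinRank problem. We linearize it with a Koszul flattening \cite{LO}, as in the support-minors method \cite{Bardet}. Koszul flattenings are used for tensor decomposition in \cite{KMW}. Our task is to show that the linearization has no harmful extra solutions.

\begin{assumption}\label{as:graph}
All degrees are at most $s$, where $s\ge1$, and $\N[l]\not\subseteq\N[j]$ whenever $l\ne j$.
\end{assumption}

The second condition is necessary for recovering the columns of $A$ up to order and scale \cite{DKZ}. It holds for branching graphs and for triangle-free graphs without leaves.

\begin{assumption}\label{as:div}
We have $B\ge(s+1)(2s+1)$, and all eigenvalues of the $K_b$ lie in $[1/\beta,1]$. For every set $J$ of at most $2s+1$ nodes, the matrix with columns $k_{il}$, $i\in J$, $l\in\N[i]$, has least singular value at least $\sigma\in(0,1]$. Each unordered pair $il$ is listed once.
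\end{assumption}

There are at most $(s+1)(2s+1)$ such columns, so some $\sigma>0$ exists for generic parameters.

For $1\le k\le s+1$, define a linear map on tuples $\omega=(\omega_1,\dots,\omega_d)$ with entries in the exterior power $\bigwedge^k\R^B$:
\begin{equation}\label{eq:phi}
\Phi_k=\sum_bK_b\otimes(e_b\wedge\,\cdot\,),\qquad(\Phi_k\omega)_i=\sum_{l\in\N[i]}k_{il}\wedge\omega_l .
\end{equation}
Let $p_j$ be $\bigwedge_{l\in\N[j]}k_{jl}$, scaled to unit norm. If $|\N[j]|=k$, then $\Phi_k(e_j\otimes p_j)=0$. The next lemma is a stable converse.

\begin{lemma}\label{lem:koszul}
Let Assumptions~\ref{as:graph} and~\ref{as:div} hold. There is an absolute constant $c$ such that, with $\varepsilon=(B/\sigma)^{cs}\|\Phi_k\omega\|$,
\begin{itemize}
\item $\|\omega_j\|\le\varepsilon$ if $|\N[j]|>k$;
\item $\omega_j$ is within distance $\varepsilon$ of the line $\R p_j$ if $|\N[j]|=k$.
\end{itemize}
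\end{lemma}
\begin{proof}
See Appendix~E.
\end{proof}

Algorithm~\ref{alg} uses this to find the nodes in order of increasing degree. It treats elements of $\R^d\otimes\bigwedge^k\R^B$ as $d\times\binom Bk$ matrices. The spans in lines 5 and 6 are computed by a singular value decomposition that discards singular values below $L^{-1/8}$. Lines 7 and 8 use Jennrich's method \cite{LRA}.

\begin{algorithm}[h]
\caption{GMS for linearly mixed nonstationary processes}\label{alg}
\textbf{Input:} $y[1],\dots,y[N]$, degree bound $s$, blocklength $L$
\begin{algorithmic}[1]
\State $\widehat C_b:=$ sample covariance in regime $b$; $\ \Theta_b:=\widehat C_1^{1/2}\widehat C_b^{-1}\widehat C_1^{1/2}$; $\ \Pi_0:=I$
\For{$k=1,\dots,s+1$}
\State $\Psi_k:=\sum_b\Theta_b\otimes(e_b\wedge\,\cdot\,)$
\State $u_1,u_2,\ldots:=$ the right singular vectors of $\Psi_k$ with singular value at most $L^{-1/4}$
\State $\Pi_k:=$ projector onto the orthogonal complement of the span of all columns of all $u_t$
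\State $w_1,\dots,w_r:=$ orthonormal basis of the span of the matrices $\Pi_{k-1}u_t$
\State draw independent standard Gaussian $\gamma,\gamma'$; $\ T:=[w_1\gamma,\dots,w_r\gamma]$; $\ T':=[w_1\gamma',\dots,w_r\gamma']$
\State for each of the $r$ eigenvectors $z$ of $T^+T'$, compute the top right singular vector $p$ of $\sum_tz_tw_t$
\State for each such $p$, record a unit vector $a$ that minimizes $\|\Psi_k(a\otimes p)\|$
\EndFor
\end{algorithmic}
\textbf{Output:} the graph on the recorded vectors that joins $a\neq a'$ when $\|(a^T\Theta_ba')_b\|>L^{-1/8}$
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $g(x)=Ax$, let Assumptions~\ref{as:block}, \ref{as:graph} and~\ref{as:div} hold, and let $0<\delta<1$. There is an absolute constant $c$ such that, if
\begin{equation}\label{eq:L}
L\ \ge\ (d/\delta)^{c}\,(B\beta/\sigma)^{cs},
\end{equation}
then with probability at least $1-\delta$ Algorithm~\ref{alg} outputs a graph isomorphic to $\G$. On this event the recorded vectors are within $L^{-1/8}$ of the normalized columns of $\widehat C_1^{-1/2}A$, up to order and signs. The cost is $O(Nd^2)+B^{O(s)}d^4$ operations, counting matrix decompositions at their usual cubic cost.
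\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

The bound \eqref{eq:L} does not involve $A$. Neither it nor the running time has a power of $d$ that depends on $s$. The proof uses the samples only through the accuracy of the block covariances. It therefore also covers slowly varying covariances as in \cite{TJ}, provided the source covariance drifts by at most $L^{-1/2}$ in spectral norm within each block.

\appendix
\section*{Appendix A: Lemmas on Determinants}
\setcounter{section}{1}\setcounter{theorem}{0}

We use these standard facts about semialgebraic sets \cite{BCR}. They are closed under projections and Boolean operations. They have finite cylindrical decompositions into analytic cells, so one of positive measure has interior points. A semialgebraic family of nonempty sets over an open base has a selection that is analytic on some open subset.

The first lemma is a version, for zero patterns, of Frobenius' theorem on determinant preservers.

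\begin{lemma}\label{lem:frob}
Let $K_1\in\cS_\G^+$ and $\tK_1\succ0$. Let $\Lambda:\cS_\G\to\cS$ be linear with $\det(\tK_1+\Lambda Z)=c\det(K_1+Z)$ for all $Z\in\cS_\G$. Then $\Lambda K_1=\tK_1$, and $\Lambda Z=M^TZM$ for some invertible $M$.
\end{lemma}

\begin{proof}
Taking $Z=tK_1$ shows that the symmetric matrix $\tK_1^{-1/2}(\Lambda K_1)\tK_1^{-1/2}$ has all eigenvalues equal to one. So $\Lambda K_1=\tK_1$ and $\det\Lambda Z=c\det Z$. Since $\cS_\G^+$ is connected, $\Lambda$ preserves positive definiteness, and hence semidefiniteness.

After a congruence, $\Lambda I=I$. Then $\Lambda$ preserves eigenvalues, and by polarization it preserves the trace inner product. The matrices $\Lambda E_{ii}$ are mutually orthogonal rank-one projectors. After a rotation, $\Lambda E_{ii}=E_{ii}$.

For an edge $ij$, the matrix $\Lambda F_{ij}$ has zero diagonal, and $E_{ii}+E_{jj}+\Lambda F_{ij}\succeq0$. Hence $\Lambda F_{ij}=\epsilon_{ij}F_{ij}$, with $\epsilon_{ij}=\pm1$ because norms are preserved. Let $Z$ be the adjacency matrix of a cycle of length $\ell$ in $\G$. A closed walk of length $\ell$ on it either goes around once or uses each edge an even number of times. So $\tr(\Lambda Z)^\ell=\tr Z^\ell$ forces the product of the signs on the cycle to be one. Thus $\epsilon_{ij}=\epsilon_i\epsilon_j$ for some node signs, and $\Lambda$ is a congruence.
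\end{proof}

The next lemma uses the commutator argument familiar from Lax pairs.

\begin{lemma}\label{lem:liou}
Let $W,Z\in\cS$, let $D$ be diagonal with distinct entries, and put $H(z)=W+zD$. Suppose that near every $z_0\in\C$ the equation $Z=[H(z),Y(z)]$ has a holomorphic solution $Y$. Then $Z=0$.
\end{lemma}

\begin{proof}
Transposition shows that $(Y-Y^T)/2$ is also a solution. For all but finitely many $z$, the eigenvalues of $H(z)$ are distinct. Every matrix that commutes with $H(z)$ is then a polynomial in $H(z)$, and so is symmetric. The skew solution is therefore unique for such $z$, and the local skew solutions glue to an entire function $Y$.

The map $Y\mapsto[D,Y]$ is injective on skew matrices. So $[D+W/z,Y]=Z/z$ gives $Y(z)\to0$ as $z\to\infty$. By Liouville's theorem $Y=0$.
\end{proof}

For generic $K_1,K_2\in\cS_\G^+$ the eigenvalues of $K_1^{-1}K_2$ are distinct, as diagonal examples show. From now on, $D$ is the diagonal matrix that lists them in increasing order. With $c=1/\det K_1$, define
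\[
\mathcal F(Z)=\big\{W\in\cS:\ \det(\lambda_1I+\lambda_2D+W)=c\det(\lambda_1K_1+\lambda_2K_2+Z)\text{ for all }\lambda_1,\lambda_2\big\}.
\]
The last two lemmas adapt known facts on theta characteristics \cite{Pion} and on syzygies of minors \cite{Joz} to zero patterns. We prove them directly.

\begin{lemma}\label{lem:finite}
For any graph and generic $(K_1,K_2,K_3)$, the set $\mathcal F(K_3)$ is finite.
\end{lemma}

\begin{proof}
Let $f=\det K(\lambda)$. Consider the property that every singular point of the complex projective curve $f=0$ is an ordinary double point at which $\partial^2f/\partial\lambda_1^2\ne0$. By elimination, the triples that violate it form an algebraic set. A general diagonal triple gives $d$ lines in general position and has the property. So it holds generically.

Suppose $\mathcal F(K_3)$ is infinite. Then it contains an analytic arc $W_t$ with $Z:=\dot W_0\ne0$. Put $H_t(z)=W_t+zD$. The curve $\det(H_t(z)-\mu I)=0$ is an affine part of $f=0$ and does not depend on $t$. It has finitely many singular points. We may therefore choose the arc so that the rank of $H_t(z)-\mu I$ at each of them is constant in $t$.

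Fix $z_0\in\C$. Near $(t,z)=(0,z_0)$, Riesz projectors split $H_t(z)$ analytically into blocks, one for each eigenvalue $\mu_0$ of $H_0(z_0)$. The characteristic polynomial of each block is independent of $t$. There are two cases.
\begin{itemize}
\item If $H_0(z_0)-\mu_0I$ has corank one, the block has a cyclic vector. It is then analytically similar to its companion matrix.
\item Otherwise the adjugate vanishes, so $(\mu_0,z_0)$ is a singular point. The block is then $2\times2$ and equals $\mu_0I+(z-z_0)H'_t(z)$ with $H'$ analytic. The eigenvalues of $H'_0(z_0)$ are the two distinct slopes of the curve. So $H'$ has a cyclic vector and is analytically similar to its companion matrix.
\end{itemize}
Hence $H_t(z)$ is analytically similar to a matrix that does not depend on $t$. Differentiating at $t=0$ gives $Z=[H_0(z),Y(z)]$ with $Y$ holomorphic near $z_0$. Lemma~\ref{lem:liou} gives $Z=0$, a contradiction.
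\end{proof}

\begin{lemma}\label{lem:syz}
Let $\G$ be connected, let $(K_1,K_2,K_3)$ be generic, and put $\alpha(Z)=\tr(\adj K(\lambda)\,Z)$.
\begin{enumerate}
\item[(i)] The map $\alpha$ is a bijection from $\cS$ onto the real forms of degree $d-1$ in $\lambda_1,\lambda_2,\lambda_3$.
\item[(ii)] If $Z_b\in\cS$ and $\sum_b\lambda_b\alpha(Z_b)=0$, then $Z_b=X^TK_b+K_bX$ for one matrix $X$ and all $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $K(\lambda)$ has corank at most one for all $\lambda\in\C^3\setminus\{0\}$. Failure is an algebraic condition, so one example in $\cS_\G^3$ suffices. Choose $v_1,\dots,v_d,w\in\R^3$, any three of them independent. Put $k_{ii}=v_i$. Put $k_{ij}=\epsilon w$ on the edges of a spanning tree, and $k_{ij}=0$ on all other edges.

Suppose there were points $\lambda$ of corank at least two, with $\|\lambda\|=1$, for a sequence $\epsilon\to0$. A subsequence would converge to a point where $v_i^T\lambda=v_j^T\lambda=0$ for some $i\ne j$. The $(i,j)$ cofactor is, up to sign, a power of $\epsilon w^T\lambda$ times the principal minor on the nodes off the tree path from $i$ to $j$. Both factors are nonzero near the limit point, which is a contradiction.

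By a congruence, assume now that $K_1=I$ and $K_2=D$, and put $H(z)=K_3+zD$. By the corank bound, every $H(z)$ has a cyclic vector. So $Y\mapsto[H(z),Y]$ is injective on skew matrices. Its image consists of symmetric matrices that are trace-orthogonal to $I,H(z),\dots,H(z)^{d-1}$. By dimension it contains all of them.

If $\alpha(Z)=0$, expanding the resolvent gives $\tr(H(z)^kZ)=0$ for all $k$. So $Z=[H(z),Y(z)]$ for a unique skew $Y(z)$, which is holomorphic by Cramer's rule. Lemma~\ref{lem:liou} gives $Z=0$. Both spaces in (i) have dimension $\binom{d+1}2$, so (i) follows.

For (ii), subtract $X^TK_b+K_bX$ with $X=Z_1/2+Y$. A suitable skew $Y$ makes the new $Z_1$ zero and the new $Z_2$ diagonal. The hypothesis at $\lambda=e_1$ gives $\tr X=0$, so the hypothesis is preserved. Setting $\lambda_3=0$ yields $\sum_i(Z_2)_{ii}/(\lambda_1+\lambda_2D_{ii})=0$, so $Z_2=0$. Then $Z_3=0$ by (i).
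\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:four}}

Call a tuple \emph{bad} if it satisfies \eqref{eq:det} with a positive definite tuple that is not congruent to it. By Lemma~\ref{lem:det}, it suffices to show that the semialgebraic set of bad tuples is null.

Suppose it is not. By Lemma~\ref{lem:finite} and Fubini's theorem, we can fix $K_1,K_2$ with two properties: $\mathcal F(Z)$ is finite for almost all $Z\in\cS_\G^+$, and all $(K_3,\dots,K_B)$ in some open set give bad tuples. Normalize each competing tuple by a congruence so that $\tK_1=I$ and $\tK_2=D$. Then \eqref{eq:det} gives
\[
\tK_b\in\mathcal F(K_b)\quad(b\ge3),\qquad \sum_{b\ge3}\tK_b\in\mathcal F\Big(\sum_{b\ge3}K_b\Big).
\]

Outside a null set, $\cS_\G^+$ is a union of open cells, over each of which $\mathcal F$ consists of finitely many analytic branches. Shrink the open set to a product of balls on which each $K_b$, and also $\sum_{b\ge3}K_b$, stays in one cell. One choice of branches $f_3,\dots,f_B,f_0$ describes a competing tuple on a subset of positive measure. By analyticity,
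\[
\sum_{b\ge3}f_b(K_b)=f_0\Big(\sum_{b\ge3}K_b\Big)
\]
on the whole product. Differentiating shows that the derivatives $f_b'(K_b)$ are all equal. There are at least two of them, and they depend on separate variables. So they equal one constant linear map $\Lambda$, and $f_b(Z)=\Lambda Z+R_b$.

The polynomial identity
\[
\det(\lambda_1I+\lambda_2D+\Lambda Z+R_b)=c\det(\lambda_1K_1+\lambda_2K_2+Z)
\]
now holds on an open set, and hence for all $Z\in\cS_\G$. Taking $Z=0$ and $\lambda_2=0$ shows that the symmetric matrix $R_b$ is nilpotent, so $R_b=0$. Taking $Z=-K_2$ and $\lambda_2=1$ shows in the same way that $D=\Lambda K_2$. By Lemma~\ref{lem:frob}, $I=\Lambda K_1$ and $\Lambda$ is a congruence. So the competing tuple is congruent to the true one, a contradiction. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:degree}}

\paragraph*{A rank bound.}
Let $B\ge 2s+1$, and let $m\ne0$ have support $S$. Applying $E_{ii}$ and $F_{ij}$ with $i\in S$ shows that
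\begin{equation}\label{eq:onto}
\{Zm:Z\in\cS_\G\}=\R^{\N[S]}.
\end{equation}
Put $n=|\N[S]|$ and $r(m)=\rank[K_1m,\dots,K_Bm]$. We claim that, for generic parameters, every $m\neq0$ satisfies
\begin{equation}\label{eq:rank}
r(m)\ge\min\{n,s+2\}\qquad\text{or}\qquad r(m)=s+1,\ \ n=s+2,\ \ |S|\ge s+1 .
\end{equation}
Fix $S$ and $r<\min\{n,s+2\}$. For a fixed $m$, \eqref{eq:onto} shows that the condition $r(m)\le r$ has codimension $(n-r)(B-r)$. Up to scale, $m$ has $|S|-1$ parameters. So generically no such $m$ exists if $(n-r)(B-r)\ge|S|$.

For $r\le s$, the codimension is at least $(n-r)(r+1)\ge n$. For $r=s+1$, it is at least $(n-s-1)s$. This is at least $n$ when $n\ge s+3$, because $s\ge3$. It is at least $|S|$ when $n=s+2$ and $|S|\le s$. This proves \eqref{eq:rank}.

\paragraph*{Comparing degrees.}
Take an explanation whose CIG $\cH$ has at most $|\E|$ edges. By Theorem~\ref{thm:four}, $\tK_b=M^TK_bM$. Relabel $\cH$ so that $M$ has a nonzero diagonal. Let column $m_i$ have support $S_i\ni i$, and put $U_i=\N[S_i]$. The vectors $M^TK_bm_i$ are supported on $\N_\cH[i]$. Hence
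\[
|\N_\cH[i]|\ \ge\ r(m_i)\ \ge\ \min\{|U_i|,s+1\}\ \ge\ |\N[i]| .
\]
Summing over $i$ shows that equality holds throughout. Let $\mathcal X=\{i:U_i\ne\N[i]\}$. By \eqref{eq:rank}, each $i\in\mathcal X$ has degree $s$, has $|S_i|\ge s+1$, and has $U_i=\N[i]\cup\{i'\}$ for one further node $i'$. In particular, at most one node of $U_i$ has a neighbor outside $U_i$.

For $j\notin\mathcal X$, the vectors $K_bm_j$ span $\R^{\N[j]}$. So $\N_\cH[j]=\{i:j\in U_i\}$. This set contains $\N[j]$ and has the same size, so it equals $\N[j]$. We draw two conclusions. First, $i'\in\mathcal X$ whenever $i\in\mathcal X$. Second, $\G$ and $\cH$ differ only inside $\mathcal X$, and each node has the same degree in the two subgraphs induced on $\mathcal X$.

\paragraph*{The nodes of $\mathcal X$.}
Call $i\in\mathcal X$ \emph{closed} if $\N[i']\subseteq U_i$. Then $\N(i')=\N(i)$, so $U_i$ induces a 2-connected subgraph. It is a maximal one, since at most one of its nodes has outside neighbors.

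Call $i\in\mathcal X$ \emph{open} otherwise. Then $i'\notin S_i$, so $S_i=\N[i]$. This set is a component of $\G-i'$ and contains a neighbor of $i'$. In both cases $U_i$ is connected. So nodes of $\mathcal X$ in different components of $\G$ are non-adjacent in $\cH$, and we can treat each component separately.

Suppose the component contains an open node $i$, and put $j=i'$. Deleting $j$ separates two of its neighbors, so $j$ is not closed. Hence $S_j=\N[j]$, which contains a neighbor of $i$. Therefore $j'=i$, and the component is $\N[i]\cup\N[j]$. Put $C=\N(i)\cap\N(j)$, so that $1\le|C|\le s-1$.

A node of $\N(i)\setminus C$ has all its neighbors in $\N[i]\setminus C$. Its degree is thus below $s$, and it is not in $\mathcal X$. The same holds for $\N(j)\setminus C$. A node $l\in C\cap\mathcal X$ would have $\N[l]=C\cup\{i,j\}$, which leaves no candidate for $l'\in\mathcal X$. So $i$ and $j$ are the only nodes of $\mathcal X$ in this component. By equality of degrees, $\G$ and $\cH$ agree on it.

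Suppose instead that all nodes of $\mathcal X$ in the component are closed. If $U_i\ne U_j$, these sets share at most one node. A shared node has neighbors outside $U_j$, so it is not in $S_j$. Hence $S_j\cap U_i=\emptyset$, and $i,j$ are non-adjacent in both graphs.

Thus $\mathcal Y=\mathcal X\cap U_i$ equals $\{j\in\mathcal X:U_j=U_i\}$. In both graphs, every node of $\mathcal Y$ has $U_i\setminus\mathcal Y$ as its set of neighbors outside $\mathcal Y$, and has $|\mathcal Y|-2$ neighbors inside. So both graphs induce on $\mathcal Y$ the complement of a perfect matching. Permuting the nodes within each such $\mathcal Y$ gives an isomorphism from $\G$ to $\cH$.

\paragraph*{The lower bound.}
It suffices to treat $B=2s$, since regimes can be discarded. Let the clique be $\{1,\dots,s+1\}$. For $u,v$ supported on it with $u_1=v_2=1$, consider the $2s$ equations $u^TK_bv=0$. If $k_{12}=0$, then $(e_1,e_2)$ is a solution. The Jacobian there has the columns $k_{2l}$, $l\ne1$, and $k_{1l}$, $l\ne2$. These are $2s$ different trajectories, and we can choose them independent.

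By the implicit function theorem, all nearby tuples have a solution near $(e_1,e_2)$. The matrix $M=[u,v,e_3,\dots,e_d]$ removes the edge $12$ and creates no new edge. So a sparser explanation exists on an open set of parameters. \qed

\section*{Appendix D: Proof of Theorem \ref{thm:three}}
\setcounter{section}{4}\setcounter{theorem}{0}

We compare the tangent spaces of the two families of determinant polynomials. A similar comparison recovers a graph from unlabeled edge lengths in \cite{GTT}.

\begin{lemma}\label{lem:rigid}
Let $\G$ be branching and let $(K_1,K_2,K_3)$ be generic. Suppose that $Z\in\cS$ and matrices $X_1,X_2,X_3$ satisfy
\[
\delta_{ab}Z-(X_a^TK_b+K_bX_a)\in\cS_\G\qquad(a,b=1,2,3).
\]
Then $Z\in\cS_\G$ and every $X_a$ is diagonal.
\end{lemma}

\begin{proof}
Put $\xi_{li}=((X_a)_{li})_{a}\in\R^3$. Each non-edge $ij$ gives the equation
\[
Z_{ij}I_3=\sum_{l\in\N[j]}\xi_{li}k_{lj}^T+\sum_{l\in\N[i]}\xi_{lj}k_{li}^T .
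\]
The unknowns are the $Z_{ij}$ at non-edges and the $\xi_{li}$ with $l\ne i$. We must show that this linear system has only the zero solution. It suffices to do so for one triple in $\cS_\G^3$.

Take $k_{ii}=v_i$, with any three $v_i$ independent, and $k_{li}=\epsilon w_{li}$ on edges. Replace $\xi_{li}$ by $\xi_{li}/\epsilon$ whenever $li$ is an edge. As $\epsilon\to0$ the system tends to
\begin{equation}\label{eq:limit}
Z_{ij}I_3=\xi_{ji}v_j^T+\xi_{ij}v_i^T+\sum_{l\in\N(i)\cap\N(j)}\big(\xi_{li}w_{lj}^T+\xi_{lj}w_{li}^T\big).
\end{equation}
Injectivity is an open condition, so it is enough to treat \eqref{eq:limit}. Multiply it on the right by $q_{ij}=v_i\times v_j$. For a bare path $i,l,j$ this gives
\begin{equation}\label{eq:bare}
Z_{ij}\,q_{ij}=(w_{lj}^Tq_{ij})\,\xi_{li}+(w_{li}^Tq_{ij})\,\xi_{lj}.
\end{equation}

Fix $l$, and join $i,j\in\N(l)$ when the path $i,l,j$ is bare. This auxiliary graph has minimum degree at least four. Orient it so that in- and out-degrees differ by at most one. Each $i$ then has two distinct out-neighbors $\phi(i)$ and $\psi(i)$. Choose $w_{li}=v_{\phi(i)}$. For every arc $i\to j$ we have $\phi(j)\notin\{i,j\}$, so $w_{lj}^Tq_{ij}\ne0$.

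For $j=\phi(i)$ the last term of \eqref{eq:bare} vanishes. So each $\xi_{li}$ is a multiple of $q_{i\phi(i)}$. For $j=\psi(i)$, take the inner product of \eqref{eq:bare} with $v_j$. This gives $v_j^T\xi_{li}=0$. Since $v_j^Tq_{i\phi(i)}\ne0$, we get $\xi_{li}=0$.

The subsystem \eqref{eq:bare} at $l$ is thus injective for one choice of the $w$'s. Hence a generic choice works for all $l$ at once. For that choice, \eqref{eq:limit} reduces to $Z_{ij}I_3=\xi_{ji}v_j^T+\xi_{ij}v_i^T$. The right side has rank at most two. So $Z_{ij}=0$, and then $\xi_{ij}=\xi_{ji}=0$.
\end{proof}

Suppose the theorem fails. By Lemma~\ref{lem:det} and semialgebraic selection, there are a graph $\cH$ with at most $|\E|$ edges, an open set of triples, and an analytic map $K\mapsto\tK\in(\cS_\cH^+)^3$ on it such that \eqref{eq:det} holds and $\tK$ is never a permuted and rescaled copy of $K$. By a diagonal congruence we arrange that $c=1$ and that the diagonal entries of $\tK_1$ are all equal. Shrink the open set so that Lemmas~\ref{lem:syz} and~\ref{lem:rigid} apply throughout it. This is possible because they fail only on proper algebraic sets.

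\paragraph*{The tangent spaces agree.}
Define $\tilde\alpha$ from $\tK$ in the same way as $\alpha$. The derivatives of the two determinant maps are
\[
\Delta(Z_1,Z_2,Z_3)=\sum_b\lambda_b\alpha(Z_b)\ \text{ on }\cS_\G^3,\qquad
\widetilde\Delta(Z_1,Z_2,Z_3)=\sum_b\lambda_b\tilde\alpha(Z_b)\ \text{ on }\cS_\cH^3 .
\]
By the chain rule, the image of $\widetilde\Delta$ contains that of $\Delta$. By Lemma~\ref{lem:syz}(ii), and Lemma~\ref{lem:rigid} with $Z=0$,
\[
\ker\Delta=\{(XK_b+K_bX)_b:\ X\text{ diagonal},\ \tr X=0\}.
\]
This space has dimension $d-1$. The kernel of $\widetilde\Delta$ contains the corresponding $(d-1)$-dimensional space for $\tK$, and $\dim\cS_\cH\le\dim\cS_\G$. Counting dimensions gives three conclusions: $\dim\cS_\cH=\dim\cS_\G$, the two images are equal, and $\ker\widetilde\Delta$ is exactly that corresponding space. This kernel contains no nonzero triple $(0,Z,0)$, so $\tilde\alpha$ is injective on $\cS_\cH$.

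Take a form in $\tilde\alpha(\cS_\cH)$. By Lemma~\ref{lem:syz}(i) it equals $\alpha(Z)$ for some $Z\in\cS$. Each product $\lambda_a\alpha(Z)$ lies in the image of $\widetilde\Delta$, and hence in that of $\Delta$. Lemma~\ref{lem:syz}(ii) then supplies matrices $X_a$ as in Lemma~\ref{lem:rigid}, so $Z\in\cS_\G$. By dimension, $\tilde\alpha(\cS_\cH)=\alpha(\cS_\G)$. So at each $K$ there is a linear bijection
\[
\Lambda_K:\cS_\G\to\cS_\cH\qquad\text{with}\qquad\tilde\alpha\circ\Lambda_K=\alpha .
\]

\paragraph*{The map is a congruence.}
Differentiate $K\mapsto\tK$ in a direction $(0,Z_2,Z_3)$. The result differs from $(0,\Lambda_KZ_2,\Lambda_KZ_3)$ by an element $(X\tK_b+\tK_bX)_b$ of $\ker\widetilde\Delta$. The diagonal entries of $\tK_1$ remain equal to each other, so $X$ is scalar. Since $\tr X=0$, we get $X=0$.

Fix $K_1$ and let $(K_2,K_3)$ range over a product of balls. Then $\tK_1$ is constant, $\tK_2$ depends only on $K_2$, and $\tK_3$ depends only on $K_3$. Both have derivative $\Lambda_K$, so $\Lambda_K=\Lambda$ is constant. Thus $\tK_b=\Lambda K_b+R_b$ for $b=2,3$, and
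\[
\det(\lambda_1\tK_1+\Lambda Z+R_b)=\det(\lambda_1K_1+Z)\qquad\text{for all }Z\in\cS_\G.
\]
Taking $Z=0$ gives $R_b=0$. Lemma~\ref{lem:frob} now gives $\tK_b=M^TK_bM$ for all $b$, with $M^T\cS_\G M=\cS_\cH$.

Relabel $\cH$ so that $M$ has a nonzero diagonal, and let $S_j$ be the support of its $j$th column. By \eqref{eq:onto}, $\N[j]\subseteq\N[S_j]\subseteq\N_\cH[j]$. The edge count forces equality. So $\N[l]\subseteq\N[j]$ for every $l\in S_j$. In a branching graph this implies $l=j$. Hence $M$ is diagonal, a contradiction. \qed

\section*{Appendix E: Proofs of Lemma \ref{lem:koszul} and Theorem \ref{thm:alg}}

\paragraph*{Proof of Lemma \ref{lem:koszul}.}
Call a quantity \emph{small} if its size is at most $(B/\sigma)^{O(s)}\|\Phi_k\omega\|$. Regard each diagonal position $ii$ as a loop of $\G$. For a set $J$ of at most $2s+1$ nodes, let $\E_J$ be the set of edges and loops that meet $J$. Extend $\{k_e:e\in\E_J\}$ to a basis of $\R^B$ by an orthonormal basis of the orthogonal complement.

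Let $\omega_t[F]$ be the coefficient of $\omega_t$ at the wedge product of a $k$-subset $F$ of this basis. We view $F\cap\E_J$ as a graph on $\mathcal V$. By Assumption~\ref{as:div}, passing between norms and coefficients costs a factor $(B/\sigma)^{O(s)}$. Let $i\in J$, $t\in\N[i]$ and $it\notin F$. The coefficient of $F+it$ in row $i$ of \eqref{eq:phi} gives
\begin{equation}\label{eq:slide}
\omega_t[F]=\sum_{l:\ il\in F}\pm\,\omega_l[F+it-il]+\text{small}.
\end{equation}

\emph{Claim.} Suppose some $i\in\N[t]$ lies in a component of $F$ that is a loopless tree contained in $J$, possibly a single node. Then $\omega_t[F]$ is small.

If $t$ lies in this tree, take $i=t$. In either case $it\notin F$, so \eqref{eq:slide} applies. In each term on the right, the component of $l$ in $F+it-il$ is a strictly smaller tree in $J$. Induction proves the claim. The recursion has depth at most $k+1$ and at most $k$ branches at each step, so the total error remains small.

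Now let $I=\N[j]$ and $J\supseteq I$. Consider the components of the subgraph of $F$ induced on $I$. If such a component $C$ meets fewer than $|C|$ elements of $F$, it is a tree component of $F$, and $\omega_j[F]$ is small. Otherwise $F$ contains at least $|I|$ elements of $\E_I$. This is impossible when $|I|>k$, which proves the first statement.

Let $|I|=k$. The only $F$ left have $F\subseteq\E_I$, with every $C$ meeting exactly $|C|$ elements of $F$. So, up to a small error, $\omega_j$ lies in $\bigwedge^k\operatorname{span}\{k_e:e\in\E_I\}$. Coefficients in this space do not depend on $J$, and we may choose $J$ separately for each $F$.

Suppose $F$ has an edge to a node $u\notin I$, and take $J=I\cup\{u\}$. Every $C$ joined to $u$ is a tree with exactly one outgoing edge. So the component of $u$ in $F$ is a tree in $J$ that meets $I$, and $\omega_j[F]$ is small.

Suppose instead that $F$ lies inside $I$ and differs from $\{ij:i\in I\}$. Choose $i\in I$ with $ij\notin F$. For each $l\in\N(j)$, Assumption~\ref{as:graph} gives a node $l^*\in\N[l]\setminus I$. Let $J$ consist of $I$ and these nodes. Apply \eqref{eq:slide} with $t=j$. In each term, $l\in\N(j)$ and $l^*$ is isolated in $F+ij-il$. By the claim all terms are small.

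Only the coefficient of $\bigwedge_{i\in I}k_{ij}$ remains. This proves the second statement. \qed

\paragraph*{Proof of Theorem \ref{thm:alg}.}
Let $Q$ denote a bound of the form $(d/\delta)^{O(1)}(B\beta/\sigma)^{O(s)}$, which may grow from one occurrence to the next. Put $\tau=L^{-1/4}$. With $c$ large in \eqref{eq:L}, we have $Q\tau<L^{-1/8}<1/Q$ for all the bounds $Q$ below.

\emph{Whitening.} Let $\widehat K_b$ be the inverse sample covariance of the sources in regime $b$. By Gaussian covariance concentration \cite{Ver}, with probability at least $1-\delta/2$ we have $\|\widehat K_b-K_b\|\le Q\tau^2$ for all $b$. We work on this event. Replace $A$ by $\widehat C_1^{-1/2}A$, with columns $a_j$. Then $\Theta_b=A^{-T}\widehat K_bA^{-1}$ and $A^TA=\widehat K_1$. So $\|A\|,\|A^{-1}\|\le Q$, and
\[
\big\|\Psi_k-(A^{-T}\otimes I)\,\Phi_k\,(A^{-1}\otimes I)\big\|\le Q\tau^2 .
\]
Let $\mathcal K$ be the span of the $u_t$ in line 4. This bound has two consequences.
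\begin{enumerate}
\item[(a)] Every unit vector in $\mathcal K$ equals $\sum_ja_j\otimes\omega_j$ with $\|\Phi_k\omega\|\le Q\tau$.
\item[(b)] Every unit vector in $(A\otimes I)\ker\Phi_k$ is within $Q\tau$ of $\mathcal K$.
\end{enumerate}

\emph{Lines 5 and 6.} We use the following consequence of Wedin's theorem \cite{SS}. Let $R$ be a matrix and $\mathcal W$ a subspace. Suppose that $\|R^Tx\|\le Q\tau$ for unit $x\perp\mathcal W$, and $\|R^Tx\|\ge1/Q$ for unit $x\in\mathcal W$. Then the range of $R$, thresholded at $L^{-1/8}$, is within $Q\tau$ of $\mathcal W$.

For line 5, take $\mathcal U_k=\operatorname{span}\{a_j:|\N[j]|\le k\}$. The upper bound follows from (a) and Lemma~\ref{lem:koszul}. For the lower bound, a unit $x\in\mathcal U_k$ has $|x^Ta_j|\ge1/Q$ for one of these $j$. Choose $q$ so that $p_j\wedge q$ is a unit vector of degree $k$, and apply (b) to $a_j\otimes(p_j\wedge q)$. So $\Pi_k$ is within $Q\tau$ of the projector $\Pi_k^\circ$ onto $\mathcal U_k^\perp$. Each $\Pi_k$ is computed from $\Psi_k$ alone, so errors do not accumulate over $k$.

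For line 6, put $h_j=\Pi_{k-1}^\circ a_j$ and $\mathcal W_k=\operatorname{span}\{h_j\otimes p_j:|\N[j]|=k\}$. The matrix $H$ with these columns $h_j$ has singular values in $[1/Q,Q]$. The upper bound again follows from (a) and Lemma~\ref{lem:koszul}. Every unit vector of $\mathcal W_k$ is the image under $\Pi_{k-1}^\circ\otimes I$ of a combination of the $a_j\otimes p_j$ of norm at most $Q$. So (b) gives the lower bound. Hence $w_1,\dots,w_r$ are within $Q\tau$ of an orthonormal basis $w_t^\circ=\sum_j\Gamma_{jt}\,h_j\otimes p_j$ of $\mathcal W_k$, where $\|\Gamma\|,\|\Gamma^{-1}\|\le Q$.

\emph{Lines 7 and 8.} For the exact basis we have $T=H\diag(p_j^T\gamma)\,\Gamma$, and so
\[
T^+T'=\Gamma^{-1}\diag\big(p_j^T\gamma'/p_j^T\gamma\big)\,\Gamma .
\]
The eigenvector $z=\Gamma^{-1}e_j$ gives $\sum_tz_tw_t^\circ=h_j\otimes p_j$.

For $i\ne j$ we have $k_{ii}\wedge p_i=0$, while $\|k_{ii}\wedge p_j\|\ge\sigma$ by Assumption~\ref{as:div}. So $p_j$ is at distance at least $\sigma/\sqrt B$ from $\R p_i$. Gaussian tail and small-ball bounds now give an event of probability at least $1-\delta/2$ on which, for all $k$, the numbers $|p_j^T\gamma|$ and $|p_j^T\gamma'|$ lie in $[1/Q,Q]$ and the ratios above are $1/Q$ apart. For the last property, condition on $\gamma$. The difference of two ratios is then Gaussian with standard deviation at least $1/Q$.

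On this event, the perturbation bounds for pseudoinverses of full-rank matrices, simple eigenvectors and singular vectors \cite{SS} each lose a factor of at most $Q$. So line 8 returns each $\pm p_j$ with $|\N[j]|=k$ once, with error at most $Q\tau$.

\emph{Line 9 and the output.} Let $m\in\R^d$ and $i\neq j$. The norm of row $i$ of $\Phi_k(m\otimes p_j)$ is the distance from $\sum_lm_lk_{il}$ to $\operatorname{span}\{k_{jl}:l\in\N[j]\}$. By Assumption~\ref{as:div} with $J=\{i,j\}$, it is at least $\sigma|m_i|$. So the map $m\mapsto\Phi_k(m\otimes p_j)$ has kernel $\R e_j$, and its other singular values are at least $\sigma$. Line 9 therefore records $\pm a_j/\|a_j\|$ with error at most $Q\tau$.

For two recorded vectors, $(a^T\Theta_ba')_b$ is then within $Q\tau$ of $\pm k_{ij}/(\|a_i\|\|a_j\|)$. This vector is zero at non-edges and has norm at least $1/Q$ at edges. So the output is isomorphic to $\G$.

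Apart from forming the covariances, the algorithm performs $O(d+s)$ decompositions. Each is applied to a matrix whose sides are at most $dB^{O(s)}$. This gives the stated cost. \qed

\end{document}
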